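# Stationary Markov Solutions of Controlled Martingale Problems Without Short Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the standard hypotheses on a controlled generator $A$ over a Polish space, every probability solution $\mu$ of $\int Af\,d\mu=0$ is the marginal of a stationary controlled process. We show that the process can be chosen to be time-homogeneous Markov under two conditions: the closed-loop trajectories have no short loops, and at almost every state they diffuse, drift or jump at infinite rate. No uniqueness for the martingale problem and no regularity of $\mu$ is assumed. The conditions hold for every $\mu$ for diffusions, stochastic evolution equations and nonlinear filters whose noise has rank at least five, and for spin systems with infinitely many rates bounded above and below. For deterministic systems the conclusion holds for every extreme $\mu$. In these cases the ergodic half of a conjecture of Bhatt and Borkar follows. Under the usual compactness assumption, so does the existence of an optimal solution that is both Markov and ergodic.

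*AMS subject classifications.* Primary 93E20; secondary 60J25, 60J35.

*Key words and phrases.* Occupation measures, Echeverría's theorem, Markov selection, ergodic control.

## 1. Introduction

**1.1. *An overview.*** The linear programming approach to ergodic control rests on one theorem: a probability measure on states and actions that annihilates the range of the generator is the marginal of a stationary controlled process. This is due to Echeverría (1982) without control and to Stockbridge (1990) with control. It was carried to Polish spaces by Bhatt and Karandikar (1993) and Bhatt and Borkar (1996); see also Kurtz and Stockbridge (1998).

The control can be taken to be a function of the current state. This does not make the state a Markov process, since the closed-loop martingale problem has merely measurable coefficients and may have many solutions. Bhatt and Borkar (1996) therefore asked for an optimal solution that is at once Markov and ergodic. They also conjectured that extreme occupation measures come from time-homogeneous Markov processes.

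Behind both problems lies the question whether Echeverría's theorem holds with a Markov process in its conclusion. In analytic terms, does a generator with an infinitesimally invariant measure $m$ extend to the generator of a Markov semigroup on $L^1(m)$? We prove that it does when the trajectories have no short loops and are in motion at almost every state (Conditions L and M below). The measure need not be optimal or extreme. We do not settle the question without these conditions.

The selection method of Krylov (1973) gives Markov solutions, but does not let one prescribe their marginals. Bhatt and Borkar (2005) applied Markov selection to the ergodic problem; that paper concerns optimal solutions, and we make no use of it. Markov processes with prescribed marginals have been constructed under ellipticity, uniqueness or related hypotheses by Stannat (1999), Athreya, Borkar and Gadhiwala (2023) and Beznea, Cîmpean and Röckner (2026). Time-inhomogeneous constructions are given by Boubel and Juillet (2021) on the line, by Pammer, Robinson and Schachermayer (2022) after Gaussian regularization, and by Pitcho (2026a, b) under structural assumptions.

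Our starting point is the operation of making a law Markov at chosen times, used by Boubel and Juillet and by Pitcho. The difficulty is that conditional independence is lost in weak limits. We let the rate of the operation depend on the state, and send it to infinity separately in many small cells, by a transfinite iteration of limits. Without loops, the past and the future visit different cells except near the present state, so the limits factorize away from that state. An argument with last exit times removes the remaining dependence. A Baire category argument supplies the strong convergence needed to conclude.

Section 2 describes the operation and Section 3 the limit. Section 4 proves the Markov property. Section 5 treats the examples and optimal controls, and Section 6 lists what remains open.

**1.2. *Notation.*** The state space $E$ is Polish and the action space $U$ is compact metric. We write $\nu[\Phi]$ for $\int\Phi\,d\nu$. For a path functional $\Phi$, $\Phi_r$ denotes its value on the path shifted by $r$. The *Palm measure* of a stationary random measure $\kappa$ is $\Phi\mapsto\mathbb E\int_0^1\Phi_r\,\kappa(dr)$. The *positions* of an r.c.l.l. path at time $r$ are $X_{r-}$ and $X_r$. Constants $C$ may change from line to line.

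**1.3. *Problem framework.*** The operator $A$ maps $\mathscr D(A)\subset C_b(E)$ linearly into $C_b(E\times U)$ and satisfies the hypotheses of Bhatt and Borkar (1996):

CONDITION 1. For some sequence $\{g_k\}\subset\mathscr D(A)$, the graph of $A$ lies in the bounded pointwise closure of the pairs $(g_k,Ag_k)$.

CONDITION 2. $\mathscr D(A)$ is a unital algebra separating points, and $A1=0$.

CONDITION 3. For each constant action and each initial point, the martingale problem has an r.c.l.l. solution.

The ergodic occupation measures form the set
$$\mathscr G=\{\mu\in\mathscr P(E\times U):\ \mu[Af]=0\text{ for all }f\in\mathscr D(A)\}.$$
Fix $\mu(dx,du)=m(dx)v(x,du)$ in $\mathscr G$, and put
$$Lf(x)=\int Af(x,u)\,v(x,du),\qquad \Gamma f=L(f^2)-2fLf.$$
Let $\mathscr D$ be the algebra over the rationals generated by $1$ and the $g_k$. The map $(g_1,g_2,\dots)$ identifies $E$ with a Borel subset of the closure $\hat E$ of its range. This is a compact space, with metric $d$. Put $Lf=0$ off $E$.

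A *solution* is an r.c.l.l. process in $\hat E$ for which $f(X_t)-\int^tLf(X_r)\,dr$ is a martingale for all $f\in\mathscr D$. A solution on $[0,\infty)$ is *dominated*, with constant $C$, if
$$\int_0^\infty e^{-t}P(X_t\in\cdot)\,dt\le Cm .$$
Let $\mathscr K$ be the set of laws of stationary solutions on $\mathbb R$ with marginal $m$. It is nonempty by Theorem 2.1 and Corollary 2.1 of Bhatt and Borkar (1996), with Theorem 4.3.6 of Ethier and Kurtz (1986) providing r.c.l.l. paths.

There is a kernel $J$ such that $J(X_{r-},dy)\,dr$ compensates the jumps of every dominated solution. Indeed, for $f,g\in\mathscr D$, Itô's formula shows that $\sum_r g(X_r)(\Delta f(X_r))^4$ is compensated at the rate $L[g(f-f(x))^4](x)$, $x=X_r$. These sums determine the compensator.

Call $h\in\mathscr D$ *jump-free* if $h(y)=h(x)$ for $m\otimes J$-a.e. $(x,y)$. A state $x$ is called

- *diffusive* if $\Gamma h(x)>0$ for some jump-free $h$;
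- *drifting* if $Lh(x)>0$ for some $h\in\mathscr D$ with $\Gamma h=0$ $m$-a.e.;
- *jumping* if $J(x,\hat E)=\infty$.

A *loop* is a pair of times $0<r<r'$ at which the path has a common position. Its *duration* is $r'-r$.

CONDITION L. For some $\delta\in(0,\frac12]$, every dominated solution almost surely has no loop of duration at most $2\delta$.

CONDITION M. For $m$-a.e. $x$, the state $x$ is diffusive, drifting or jumping.

THEOREM 1.1. *Assume Conditions 1–3, and let $\mu\in\mathscr G$ satisfy Conditions L and M. Then the relaxed controlled martingale problem for $A$ has a stationary solution $X$ with control $v(X_t)$ and occupation measure $\mu$ such that*
$$\mathbb E[f(X_{s+t})\mid X_r,\ r\le s]=S_tf(X_s),\qquad s\in\mathbb R,\ t\ge0,$$
*where $(S_t)$ is a strongly continuous Markov semigroup on $L^1(m)$ whose generator extends $L$. If $\mu$ is extreme in $\mathscr G$, then $X$ is ergodic.*

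**1.4. *Examples.*** The following classes are treated in Section 5.

EXAMPLE 1. Let $E$ be a separable Hilbert space, possibly finite-dimensional, and let
$$dX=(-\Lambda X+b(X,u))\,dt+\sigma(X)\,dW .$$
Here $\Lambda\ge0$ is diagonal in an orthonormal basis, and $\sigma$ takes Hilbert–Schmidt values. The coefficients $b$ and $\sigma$ are bounded, continuous, and uniformly Lipschitz in $x$. The test functions are generated by compactly supported $C^2$ functions of finitely many coordinates. We assume that $\sigma(x)$ has rank at least five for every $x$.

EXAMPLE 2. Let $E=\mathscr P(\mathbb R^d)$, and consider the controlled filter
$$dX_t[f]=X_t[\mathcal L^uf]\,dt+\big(X_t[f\varphi]-X_t[f]X_t[\varphi]\big)\cdot dW_t$$
under the hypotheses of Example 4 of Bhatt and Borkar (1996). In particular, the signal generator $\mathcal L^u$ is uniformly elliptic with bounded coefficients, and the observation function $\varphi$ is bounded and continuous. We assume that $1$ and some five components of $\varphi$ are linearly independent.

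EXAMPLE 3. Let $E=\{0,1\}^{\mathbb N}$, and let site $i$ flip at a continuous rate $c_i(x,u)\ge0$. We assume that $0<c\le c_i\le C$ for infinitely many $i$.

EXAMPLE 4. Let $A$ satisfy Conditions 1–3 and be *deterministic*, meaning that $A(f^2)=2fAf$ for all $f$.

## 2. Renewed solutions

In Sections 2–4, $\mu$ is fixed and satisfies Conditions L and M.

**2.1. *Compactness.*** Apply the martingale property to $\sum_{k\le l}(g_k-g_k(X_\sigma))^2$ with $l$ large. This gives, for all solutions and stopping times $\sigma$,
$$P\Big(\sup_{s\le t}d(X_{\sigma+s},X_\sigma)\ge\varepsilon\ \Big|\ \mathscr F_\sigma\Big)\le C_\varepsilon t.\tag{2.1}$$
Hence solutions form a tight family. Those dominated with a given constant form a closed set, because $Lf$ can be approximated in $L^1(m)$ by continuous functions. For the same reason $\mathscr K$ is compact, and
$$\lim_{t\to0}\ \sup_{\mathscr K}\mathbb E|Lf(X_t)-Lf(X_0)|=0.\tag{2.2}$$

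A *$(\gamma,\varepsilon)$-loop* is a pair of times with $\gamma\le r'-r\le2\delta$ at which the path has positions at distance at most $\varepsilon$. Let $\beta(C,\gamma,\varepsilon)$ be the supremum of the probability of such a pair in $[1,4]$, over all solutions dominated with constant $C$.

LEMMA 2.1. *For fixed $C$ and $\gamma>0$, $\beta(C,\gamma,\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

PROOF. The events are closed, so their probabilities are upper semicontinuous on a compact set of laws. They decrease to zero pointwise by Condition L, and hence uniformly. □

**2.2. *Renewal.*** Fix $P^0\in\mathscr K$, and let $P^0_x$ be its conditional law given $X_0=x$. Put $\zeta_r=(X_{r-},X_r)$. For $\zeta=(x,y)$, define two kernels.

- $K^-(\zeta)$ is the law of the past under $P^0_x$.
- $K^+(\zeta)$ is the law of the future under $P_x^0$ if $y=x$. If $y\ne x$, it is the law of the future under the Palm measure of the jumps, given $\zeta_0=\zeta$.

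By the compensation formula, $K^-(\zeta)$ is also the conditional law of the past under that Palm measure. We abbreviate $(x,x)$ to $x$.

Let $\lambda\ge1$ be a bounded Borel function on $\hat E$. Equip each path with a Poisson clock of rate $\lambda(X_{r-})$. Call $r$ a *renewal* if the clock rings at $r$ or $d(X_{r-},X_r)\ge1/\lambda(X_{r-})$.

Define $K_\lambda^+(\zeta)$ by following $K^+(\zeta)$ up to its first renewal $r>0$, starting afresh from $K^+(\zeta_r)$, and so on. Define $K^-_\lambda$ in the same way backward in time. Explosion occurs only on null sets of the measures used below. Finally, define $P^\lambda_x$ by keeping a $P^0_x$-path between the two renewals that surround $0$, and continuing from its ends with $K_\lambda^-$ and $K^+_\lambda$.

LEMMA 2.2. *The law $P^\lambda=\int P_x^\lambda\,m(dx)$ belongs to $\mathscr K$. Moreover:*

(i) *Under $P^\lambda$ the clock has rate $\lambda(X_{r-})$. Under the Palm measure of the renewals, given $\zeta_0$, the past and future are independent, with laws $K^-_\lambda(\zeta_0)$ and $K^+_\lambda(\zeta_0)$.*

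(ii) *Consider an additive functional that is determined locally by the path and does not charge renewals. If its Palm measure under $P^0$ is $\int P^0_x\,\nu(dx)$, then its Palm measure under $P^\lambda$ is $\int P^\lambda_x\,\nu(dx)$.*

(iii) *If $\lambda=\lambda'$ off a set $B$, then $K^\pm_\lambda(\zeta)$ and $K^\pm_{\lambda'}(\zeta)$ can be coupled so that the paths agree, moving away from time $0$, as long as $X_{r-}\notin B$.*

PROOF. Under $P^0$ the renewals form a stationary point process, of finite intensity by (2.1). They cut the path into segments. With each segment we record the values of $\zeta$ at its two ends. The Palm measure is invariant under the shift to the next renewal, so these two values have the same law.

Hence there is a two-sided stationary sequence of segments, with the same one-segment law, in which earlier and later segments are independent given the value of $\zeta$ at the junction. Palm inversion [Kallenberg (2002), Chapter 11] turns it into a stationary process with the independence property in (i).

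Seen from a typical point of a functional as in (ii), the segment containing the origin has a law determined by the one-segment law. This law is therefore the same as under $P^0$, and the other segments are attached by $K_\lambda^\pm$. This proves (ii). Applied to Lebesgue measure, it identifies the process as $P^\lambda$.

By optional sampling, the martingales of the problem and the compensated clock remain martingales on each segment, given its initial value. They are therefore martingales under $P^\lambda$. Part (iii) is immediate from the definition. □

A *past functional* $F$ is the average of $f(X_r)$ over a compact rational interval in $(-\delta,0)$, where $f\in\mathscr D$ and $0\le f\le1$. A *future functional* $G$ is such an average over an interval in $(0,\delta)$. There are countably many of these, they are continuous on path space, and $r\mapsto F_rG_r$ is Lipschitz.

Write $\Phi^\lambda(x)=P_x^\lambda[\Phi]$. Thus $F^\lambda(x)=K_\lambda^-(x)[F]$ and $G^\lambda(x)=K^+_\lambda(x)[G]$. Put also
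$$\hat G^\lambda(x,y)=K^+_\lambda(x,y)[G],\qquad c_\varepsilon(x)=J(x,\{y:d(x,y)\ge\varepsilon\}),\qquad J_\varepsilon(x,dy)=\frac{1_{\{d(x,y)\ge\varepsilon\}}J(x,dy)}{1+c_\varepsilon(x)} .$$

LEMMA 2.3. *Let $\lambda\ge n\ge1/\varepsilon$ and $|\chi|\le1$. With $C$ depending only on $F$ and $G$,*
$$\|F^\lambda G^\lambda-(FG)^\lambda\|_{L^1(m)}\le Cn^{-1/2},\tag{2.3}$$
$$\big|(m\otimes J_\varepsilon)[\chi F^\lambda\hat G^\lambda]-m[\chi(FG)^\lambda]\big|\le C\,m\big[|\chi|/(1+c_\varepsilon)\big]^{1/2}.\tag{2.4}$$

PROOF. Let $M$ be the compensated sum of $(\chi/\lambda)(X_{r-})$ over the rings of the clock. Then $\mathbb EM_1^2\le1/n$. By Lemma 2.2(i),
$$m[\chi(F^\lambda G^\lambda-(FG)^\lambda)]=\mathbb E\int_0^1F_rG_r\,dM_r .$$
Pathwise integration by parts gives (2.3).

For (2.4), sum $(\chi/(1+c_\varepsilon))(X_{r-})$ over the jumps of size at least $\varepsilon$. The rate of the compensator differs from $\chi$ by at most $|\chi|/(1+c_\varepsilon)$, and this also bounds the variance rate. □

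## 3. Selection of a solution

**3.1. *Random labels.*** Let $(h_n)$ list each jump-free element of $\mathscr D$ infinitely often. For each $n$ make the following choices, in order.

*Cells.* Choose finitely many open sets of diameter less than $1/n$ with disjoint closures. In each choose a compact *core*, so that the cores have total $m$-measure at least $1-1/n$. Let $d_n>0$ be smaller than the distance between any two cells, and than the distance from any core to the complement of its cell. Let $N_n$ be the largest number of nonoverlapping intervals in $[-2,2]$ on each of which the path moves by $d_n$. By (2.1), all moments of $N_n$ are bounded on $\mathscr K$.

*Tiles.* Choose $\eta_n>0$ so that $e_n=\eta_n(N_n+2)$ has $L^4$-norm at most $1/n$ on $\mathscr K$. Divide the line into open *slabs* of length $\eta_n$ whose endpoints are not atoms of $m\circ h_n^{-1}$. A *tile* is the set of points of a cell at which $h_n$ lies in a given slab.

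*Fine sets.* Using (2.1), choose $\gamma_n>0$ so that, under every law in $\mathscr K$, all positions during $[0,\gamma_n]$ lie in a single tile with probability at least $1-2/n$. Using Lemma 2.1, choose $\varepsilon_n\le1/n$ with $\beta(n,\gamma_n,\varepsilon_n)\le1/n$. Partition $\hat E$ into finitely many Borel *fine sets* of diameter at most $\varepsilon_n$, each contained in a tile or disjoint from all tiles.

Independently for all $n$ and all tiles $\iota$, choose a level $a_\iota$ uniformly in the slab of $\iota$, and two fair bits $b^-_\iota,b^+_\iota$. The *barrier* of $\iota$ is $\iota\cap\{h_n=a_\iota\}$. Points of the lower half $\iota\cap\{h_n<a_\iota\}$ receive the *tag* $b_\iota^-$, and the other points of $\iota$ receive $b^+_\iota$. Points in no tile receive $0$.

Let $\theta$ denote all these random data. It has a law $\pi$ on a compact metric space $\Theta$. The *label* $z_n(\theta,x)$ consists of the fine set and the tag of $x$. Each $z_n$ takes values in a finite set $Z_n$, and $z=(z_n)$ takes values in $Z=\prod Z_n$.

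For a continuous $w:Z\to\{1,2,\dots\}$, put
$$\lambda(w,\theta)=w(z(\theta,\cdot)),\qquad P^w(d\theta,dX)=\pi(d\theta)\,P^{\lambda(w,\theta)}(dX).$$
Then $P^w$ belongs to the compact metrizable set $\mathscr K_\Theta$ of laws with first marginal $\pi$ and conditional laws in $\mathscr K$. We write $\Phi^w(\theta,x)$ for $\Phi^{\lambda(w,\theta)}(x)$.

**3.2. *Iterated limits.*** Attach a variable $j_\sigma\in\{1,2,\dots\}$ to each finite word $\sigma\in\bigcup_nZ_1\times\dots\times Z_n$. Enumerate these variables once and for all, and fix a free ultrafilter on the positive integers.

Let $p$ be a locally constant map from assignments $j=(j_\sigma)$ to a compact Hausdorff space. For a finite sequence $s$ of values of the first variables, define $p_s$ as follows. If $p$ is constant given $s$, then $p_s$ is that constant. Otherwise $p_s$ is the ultrafilter limit of $p_{(s,i)}$ as $i\to\infty$. Local constancy makes this recursion well founded. Put $\operatorname{Lim}p=p_\emptyset$. This operation commutes with continuous maps. For bounded maps into a Hilbert space we use the weak topology.

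LEMMA 3.1. *If bounded, locally constant, Hilbert-valued maps $p$ and $q$ depend on disjoint sets of variables, then $\operatorname{Lim}\langle p,q\rangle=\langle\operatorname{Lim}p,\operatorname{Lim}q\rangle$.*

PROOF. We show $\langle p,q\rangle_s=\langle p_s,q_s\rangle$ by well-founded induction. One of the maps, say $p$, does not depend on the variable that follows $s$. So $p_{(s,i)}=p_s$ for all $i$, and the induction step is the weak convergence of $q_{(s,i)}$ to $q_s$. □

For each countable ordinal $\xi>0$, fix ordinals $\xi[1]\le\xi[2]\le\dots<\xi$ that eventually reach or exceed every ordinal below $\xi$. Given $j$, define a function $w_{\sigma,\xi}$ on the cylinder $[\sigma]\subset Z$ recursively.

- If $\xi=0$, it equals the length $|\sigma|$.
- If $\xi>0$, split $[\sigma]$ into the cylinders $[\sigma']$ with $|\sigma'|=|\sigma|+j_\sigma$, and use $w_{\sigma',\xi[j_\sigma]}$ on each.

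By induction, $w_{\sigma,\xi}$ is continuous, is at least $|\sigma|$, and is locally constant in $j$. It depends only on the variables of words that extend $\sigma$.

A *plan* $\mathfrak q$ is a finite partition of $Z$ into cylinders, with a countable ordinal attached to each. Its *depth* is the least length of its words, and its *rank* is its least ordinal. The above functions combine into $w_{\mathfrak q}(j)$ on $Z$. For a quantity depending on $w$, $\operatorname{Lim}_{\mathfrak q}$ denotes its limit along $w=w_{\mathfrak q}(j)$.

LEMMA 3.2. *There are $P^*\in\mathscr K_\Theta$ and plans $\mathfrak q_n$ of depth at least $n$ with the following property. For all past and future functionals $F,G$ and each $\Phi\in\{F,G,FG\}$,*
$$\operatorname{Lim}_{\mathfrak q_n}\Phi^w\longrightarrow\Phi^*:=P^*[\Phi\mid\theta,X_0]\quad\text{in the norm of }L^2(\pi\otimes m).$$

PROOF. Put $P_{\mathfrak q}=\operatorname{Lim}_{\mathfrak q}P^w$. Let $\mathscr C_\xi$ be the closure of the set of all $P_{\mathfrak q}$ of rank at least $\xi$. These nonempty compact sets decrease in a metrizable space. Hence $\mathscr C_\xi=\mathscr C_{\xi+1}$ for some countable $\xi$.

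Let $\mathfrak q$ have rank at least $\xi+1$, and let the first $k$ variables include those of its words. Giving these $k$ variables large values $s$ turns $\mathfrak q$ into a plan $\mathfrak q(s)$ of rank at least $\xi$ and of arbitrarily large depth. The new plan no longer uses these variables. By definition, $P_{\mathfrak q}$ is an iterated limit of the $P_{\mathfrak q(s)}$. So for every $n$, the laws $P_{\mathfrak q}$ of depth at least $n$ and rank at least $\xi$ form a dense subset of $\mathscr C_\xi$.

For each $\Phi$, the map $P\mapsto P[\Phi\mid\theta,X_0]$ is weakly continuous on $\mathscr C_\xi$, so its norm is lower semicontinuous. By Baire's theorem, these countably many norms have a common point of continuity $P^*$. At this point the maps themselves are norm continuous. Choose $\mathfrak q_n$ with $P_{\mathfrak q_n}\to P^*$ within $\mathscr C_\xi$. □

From now on $\operatorname{Lim}_n$ stands for $\operatorname{Lim}_{\mathfrak q_n}$.

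**3.3. *Factorization.*** Let $\theta^-,\theta^+,\zeta$ be measurable maps on a space with a finite measure $\nu$. Put
$$R^w=\nu\otimes K^-_{\lambda(w,\theta^-)}(\zeta)\otimes K^+_{\lambda(w,\theta^+)}(\zeta).$$
Let $p^w$ and $q^w$ be the integrals of $F$ and $G$ under the two kernels. Let $M_n$ be the event that the past and the future share a label:
$$z_n(\theta^-,X_{r-})=z_n(\theta^+,X_{r'-})\quad\text{for some }-\delta<r<0<r'<\delta .$$

LEMMA 3.3. *For $|\chi|\le1$,*
$$\big|\operatorname{Lim}_n\nu[\chi p^wq^w]-\nu[\chi\operatorname{Lim}_np^w\operatorname{Lim}_nq^w]\big|\le2\sup_{w\ge n}R^w(M_n).$$

PROOF. Write $p^w=\sum_Sp^w_S$, according to the set $S\subset Z_n$ of labels seen during $(-\delta,0)$. Write $q^w=\sum_Tq^w_T$ likewise.

By Lemma 2.2(iii), $p_S^w$ depends only on the restriction of $w$ to $\{z_n\in S\}$. Since $\mathfrak q_n$ has depth at least $n$, it depends only on the variables of words whose $n$th letter is in $S$. So Lemma 3.1 applies to every term with $S\cap T=\emptyset$.

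On each side, the sum of the remaining terms is bounded by its value for $F=G=\chi=1$. These two values are equal, because the complete sums then agree. Their common value is $\operatorname{Lim}_nR^w(M_n)$. □

## 4. The Markov property

Our goal is the identity
$$(FG)^*=F^*G^*\qquad\pi\otimes m\text{-a.e.}\tag{4.1}$$
Below, $o(1)$ refers to $n\to\infty$ and is uniform in $w\ge n$. The letter $\omega$ denotes a function, independent of $n$ and $w$, that tends to zero with its argument. Expectations are taken under $P^w$.

**4.1. *Jumping states.***

LEMMA 4.1. *The identity (4.1) holds a.e. on the jumping states.*

PROOF. Let $|\chi(\theta,x)|\le1$, with $\chi=0$ off these states. Put $\nu=\pi\otimes m\otimes J_\varepsilon$. Apply (2.4) to $(\chi,F)$ and to $(\chi F^*,1)$. Since $c_\varepsilon\uparrow\infty$ on the jumping states, for $w\ge n\ge1/\varepsilon$ we get
$$\big|(\pi\otimes m)[\chi((FG)^w-F^*G^w)]-\nu[\chi(F^w-F^*)\hat G^w]\big|\le\omega(\varepsilon).\tag{4.2}$$

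Use Lemma 3.3 with $\theta^\pm=\theta$. Here $R^w$ is the Palm measure of a weighted count of jumps, whose mass on $[0,1]$ has second moment at most $4$.

For large $n$, $M_n$ implies one of two events. Either the path moves by $\varepsilon/4$ within time $\gamma$ on one side of the jump, or it has a $(\gamma,1/n)$-loop. Hence
$$R^w(M_n)\le C_\varepsilon\gamma+2\beta(1,\gamma,1/n)^{1/2}.$$
As $\gamma$ is arbitrary, $R^w(M_n)=o(1)$.

By Lemmas 3.3 and 3.2, $\operatorname{Lim}_n$ of the second term in (4.2) tends to zero. For the first term it tends to $(\pi\otimes m)[\chi((FG)^*-F^*G^*)]$. Now let $\varepsilon\downarrow0$. □

**4.2. *Diffusive and drifting states.*** Fix a jump-free $h$, put $Y=h(X)$, and let $n$ run through the indices with $h_n=h$. We treat two cases together.

- *Diffusive case.* Put $\varrho=\Gamma h$, and let $\ell^a$ be the local time of $Y$ at $a$.
- *Drifting case,* when $\Gamma h=0$ a.e. Put $\varrho=(Lh)^+$, and let $\ell^a$ count the times at which $Y_r=a$ and $Lh(X_r)>0$.

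In both cases $\int\ell^a(dr)\,da=\varrho(X_r)\,dr$. Disintegrate $\varrho m=\int\nu_a\,da$ along $h$. For a.e. $a$, the following hold under $P^0$:

- the Palm measure of $\ell^a$ is $\int P^0_x\,\nu_a(dx)$;
- $m(h=a)=0$, and $X$ is continuous whenever $Y=a$;
- in the drifting case, $Y'_r=Lh(X_r)\ne0$ whenever $Y_r=a$.

By Lemma 2.2 and its proof, for these same levels the statements hold under every $P^\lambda$, with $P^\lambda_x$ in place of $P^0_x$.

Put $\nu=\pi\otimes\varrho m$. For $x$ in a tile $\iota$, let $\theta'$ be $\theta$ with $a_\iota$ replaced by $h(x)$. For $b\in\{0,1\}^2$, let $\theta^b$ be $\theta'$ with $(b_\iota^-,b_\iota^+)$ replaced by $b$. For $x$ in no tile, put $\theta'=\theta^b=\theta$; such $x$ have $\nu$-measure $O(1/n)$. Suppressing $w$, write
$$F^b=F^w(\theta^b,x),\qquad G^b=G^w(\theta^b,x).$$

When both bits are $0$, the level $a_\iota$ has no effect on the labels. Inside the present tile, a past run under $\theta^{11}$ and a future run under $\theta^{00}$ share no label. The main step is to show that $F^{00}$ may be replaced by $F^{11}$.

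The time spent on barriers is measured by
$$\ell(dr)=\eta_n\sum_\iota1_\iota(X_r)\,\ell^{a_\iota}(dr).$$
Each $a_\iota$ is uniform on an interval of length $\eta_n$. So the Palm measure of $\ell$ is
$$Q[\Phi]=\int_{x\in\text{tiles}}P_x^{\lambda(w,\theta')}[\Phi(\theta',\cdot)]\,\nu(d\theta,dx).\tag{4.3}$$

For $0<\tau\le\delta$, call $r$ an *upward exit* if $X_r$ lies on a barrier and $Y>Y_r$ on $(r,r+\tau]$. Let $\kappa$ give each upward exit the mass $2\eta_n(Y_{r+\tau}-Y_r)$ in the diffusive case, and $\eta_n$ in the drifting case.

LEMMA 4.2. (i) *For intervals $I\subset[0,1]$ of length at most $\tau$, $\kappa(I)\le C(\operatorname{osc}_IY+e_n)$. Also $\|\kappa[0,1]\|_4\le C+o(1)$. Here $C$ does not depend on $\tau$.*

(ii) *If $H_r$ is stationary and predictable with $|H|\le1$, then*
$$\Big|\mathbb E\int_0^1H\,d\kappa-\mathbb E\int_0^1H\,d\ell\Big|\le\omega(\tau)+o(1).$$

(iii) *In the drifting case, $Q(Y_r\ge Y_0\text{ for some }r\in[-\tau,0))\le\omega(\tau)+o(1)$.*

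PROOF. Consider $k$ successive barrier visits in an interval $I\subset[-2,2]$, at strictly increasing levels. Consecutive visits lie in different slabs or in different cells. Thus
$$\eta_nk\le\operatorname{osc}_IY+e_n.\tag{4.4}$$

Upward exits within time $\tau$ of one another have increasing levels, which gives the first bound in (i). For the second, split $[0,1]$ into blocks of length at most $\tau$. In the diffusive case a block contributes at most twice the squared oscillation of $Y$ over an interval of length $2\tau$, plus $Ce_n$. In the drifting case it contributes at most $C\tau+e_n$. In both cases the $L^4$-norm is at most $C\tau+o(1)$, by the Burkholder–Davis–Gundy inequality.

*Proof of* (ii) *in the diffusive case.* Fix a tile $\iota$, and put $a=a_\iota$ and $\tilde H_r=H_r1_\iota(X_{r-})$. Let $g_t$ be the last visit of $Y$ to $a$ up to time $t$. Tanaka's formula and the balayage formula [Revuz and Yor (1999), Theorem VI.4.2] give
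$$\int_0^T\tilde H_{g_t}1_{\{Y_t>a\}}\,dY_t=-\tfrac12\int_0^T\tilde H\,d\ell^a+O(1).$$
The part of the left side with $t-g_t>\tau$ equals $-\sum\tilde H_r(Y_{r+\tau}-a)+O(1)$, summed over the upward exits from this barrier.

Subtract, take expectations, divide by $T$, and let $T\to\infty$. The contribution of $\iota$ to the difference in (ii) is then
$$2\eta_n\,\mathbb E\big[\tilde H_{g_0}1_{\{Y_0>a,\ g_0\ge-\tau\}}Lh(X_0)\big].$$
The times $g_0$ that occur here increase with their levels. By (4.4), the sum over $\iota$ is at most $C\,\mathbb E[\operatorname{osc}_{[-\tau,0]}Y+e_n]$ in absolute value.

*Proof of* (ii) *and* (iii) *in the drifting case.* Now $\kappa\le\ell$ and $\mathbb E\ell[0,1]\le m[\varrho]$. So it suffices to bound $\mathbb E\kappa[0,1]$ from below.

Put $t=\sqrt\tau$. For $a$ in the interval $(Y_0,\,Y_t-\|Lh\|_\infty\tau)$, let $g(a)$ be the last visit to $a$ before $t$. Then $Y>a$ on $(g(a),t+\tau]$. A slab inside this interval yields an upward exit if the points $X_{g(a)}$, for $a$ in the slab, all lie in one cell.

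If they do not, there are two possibilities. Either none of them lies in a core, or the path moves by $d_n$ between two of them. Slabs of the first kind have total length at most $\int_0^t|Lh(X_r)|1_{\{X_r\notin\text{cores}\}}\,dr$. There are at most $N_n$ of the second kind. Therefore
$$\mathbb E\kappa[0,t]\ge\mathbb E(Y_t-Y_0)^+-C\tau-o(1).$$
By (2.2), $\mathbb E\kappa[0,1]\ge m[\varrho]-\omega(\tau)-o(1)$, which proves (ii). The same count with time reversed, using first visits, proves (iii). □

Let $\tilde Q$ be obtained by drawing $(\theta,x)$ from $\nu$ restricted to the tiles, a past from $K^-_{\lambda(w,\theta')}(x)$, and an independent future from $K^+_{\lambda(w,\theta^{00})}(x)$.

LEMMA 4.3. *Under $\tilde Q$, the measure of the paths with a $(\gamma_n,\varepsilon_n)$-loop in $[-\delta,\delta]$ is $o(1)$. The same holds for $(\gamma,1/n)$-loops, for each fixed $\gamma>0$.*

PROOF. By Lemma 4.2 and the Cauchy–Schwarz inequality,
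$$Q(\ell[-1,0)>c)\le Cc^{-1/2}+\omega(\tau)+o(1).\tag{4.5}$$

Run $P^w$ from time $-2$. Let $\sigma$ be the first time at which $\ell[0,\cdot]$ reaches an independent uniform variable on $[0,c+1]$. If $\sigma\le1$, continue after $\sigma$ with $K^+_{\lambda(w,\theta^{00})}(X_\sigma)$. This defines a solution.

By (4.3), and because the bits $00$ have probability $\frac14$, the law of the continuation is at most $4\|\varrho\|_\infty$ times the law of the future under $P^w$. Hence the solution is dominated with constant $C_0=1+4\|\varrho\|_\infty$.

Seen from $\sigma$, its law is at least $(c+1)^{-1}\tilde Q$ on the event $\{\ell[-1,0)\le c\}$. So the $\tilde Q$-measure of $(\gamma,\varepsilon)$-loops is at most $(c+1)\beta(C_0,\gamma,\varepsilon)$ plus the right side of (4.5). Let $n\to\infty$, and then $c\to\infty$ and $\tau\to0$. □

LEMMA 4.4. *Let $|\chi(\theta,x)|\le1$, with $\chi$ depending on finitely many coordinates of $\theta$. Let $\Psi$ be either $\chi$ or $\chi G^{00}$. Then*
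$$\nu[(F^{11}-F^{00})\Psi]=o(1).$$

PROOF. *Step 1. The lower bit.* Fix $b\in\{0,1\}$. For $x\in\iota$ put
$$V(\theta,x)=(2b_\iota^--1)\,1_{\{b_\iota^+=b\}}\,\Psi(\theta,x),$$
and let $V_r=V(\theta,X_{r-})$. For large $n$, $\Psi$ does not depend on the level or the bits of the tile of $x$. So by (4.3),
$$\nu[(F^{1b}-F^{0b})\Psi]=4\,\mathbb E\int_0^1F_rV_r\,d\ell .$$
Let $0<t\le\delta$. By Lemma 4.2(ii), stationarity and the Lipschitz continuity of $F_r$,
$$\Big|\mathbb E\int_0^1F_rV_r\,d\ell\Big|\le\omega(\tau)+Ct+\frac1t\Big\|\int_0^tV\,d\kappa\Big\|_2+o(1).\tag{4.6}$$

We expand the square of the last norm as an integral over pairs $r\le r'$. Let $2\gamma\le\tau$.

By Lemma 4.2(i), pairs with $r'-r<\gamma$ contribute at most $\omega(\gamma)+o(1)$. Next discard those $r$ for which the path comes within $1/n$ of $X_r$ during $[r+\gamma,t+\tau]$. By Lemmas 2.1 and 4.2(i), this costs $o(1)$.

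Consider the remaining pairs for which $X_r$ lies in a given tile $\iota$. On $(r,r+\tau]$ the path is above the level $a_\iota$, and afterwards it stays out of $\iota$. So it avoids the lower half of $\iota$ throughout $(r,t+\tau]$.

Now flip the bit $b_\iota^-$. This preserves $\pi$, and it changes $\lambda$ only on that lower half. Apply Lemma 2.2(iii) backward from the fixed time $t+\tau$. It shows that the flip preserves the joint intensity of such a time $r$ and the path on $[r,t+\tau]$.

The flip reverses the sign of $V_r$. Since $X_{r'}\notin\iota$, it can change $V_{r'}$ only through $G^{00}$. By Lemma 2.2(iii) again, that change is at most $D_{r'}$. Here $D_{r'}$ is the probability that a path drawn from $K^+_{\lambda(w,\theta^{00})}(X_{r'-})$ comes within $1/n$ of $\{X_s:\ r'-\delta\le s\le r'-\gamma\}$ before time $\delta$.

Average each configuration with its flip, and sum over $\iota$. The remaining pairs then contribute at most
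$$\mathbb E\Big[\kappa[0,1]\int_0^1D\,d\kappa\Big]\le\big(\mathbb E\,\kappa[0,1]^3\big)^{1/2}\Big(\mathbb E\int_0^1D\,d\kappa\Big)^{1/2}.$$
The process $D$ is predictable, and $\mathbb E\int_0^1D\,d\ell=o(1)$ by Lemma 4.3. By Lemma 4.2, the bound is therefore at most $C\omega(\tau)^{1/2}+o(1)$.

In (4.6), let $n\to\infty$, $\gamma\to0$, $\tau\to0$ and $t\to0$, in this order. We obtain $\nu[(F^{1b}-F^{0b})\Psi]=o(1)$.

*Step 2. The upper bit.* In the diffusive case, repeat Step 1 with downward exits, for which Lemma 4.2 holds by symmetry. This gives $\nu[(F^{11}-F^{10})\Psi]=o(1)$.

In the drifting case, use Lemma 2.2(iii). It bounds $\nu[|F^{11}-F^{10}|]$ by four times the $Q$-measure of the event that the past visits the upper half of the present tile during $(-\delta,0)$. Such a visit either occurs within time $\tau$ or creates a $(\tau,1/n)$-loop. By Lemmas 4.2(iii) and 4.3, the bound is $\omega(\tau)+o(1)$ for every $\tau$.

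Combining this with Step 1 for $b=0$ proves the lemma. □

LEMMA 4.5. *The identity (4.1) holds a.e. on $\{\varrho>0\}$.*

PROOF. Let $O_n$ act on functions of $(\theta,x)$ by resetting the bits of the tile of $x$ to $00$. Its norm on $L^1$ and on $L^2$ is at most $4$. For large $n$ it fixes any given function of $x$ and finitely many coordinates of $\theta$. So $O_n$ tends strongly to the identity. Note that $F^{00}=O_nF^w$ and $G^{00}=O_nG^w$.

Apply Lemma 3.3 with $\theta^-=\theta^{11}$ and $\theta^+=\theta^{00}$. Outside a set of measure $O(1/n)$, the future stays in the present tile until time $\gamma_n$. There its tag is $0$, while the tag of the past is $1$. So a shared label forces a $(\gamma_n,\varepsilon_n)$-loop. Since $R^w\le4\tilde Q$ on the tiles, Lemma 4.3 gives $R^w(M_n)=o(1)$.

Let $\chi$ be as in Lemma 4.4. Using (2.3), Lemma 4.4 and Lemma 3.3 in turn,
$$\begin{aligned}
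\nu[\chi\,O_n\operatorname{Lim}_n(FG)^w]&=\operatorname{Lim}_n\nu[\chi F^{00}G^{00}]+o(1)\\
&=\operatorname{Lim}_n\nu[\chi F^{11}G^{00}]+o(1)\\
&=\nu[\chi\operatorname{Lim}_nF^{11}\operatorname{Lim}_nG^{00}]+o(1).
\end{aligned}$$
By Lemma 3.2, the left side tends to $\nu[\chi(FG)^*]$, and $\operatorname{Lim}_nG^{00}\to G^*$ in norm. By Lemma 4.4 with $\Psi=\chi$, $\operatorname{Lim}_nF^{11}\to F^*$ weakly in $L^2(\nu)$. So the right side tends to $\nu[\chi F^*G^*]$. Such functions $\chi$ span a dense subspace, and the claim follows. □

**4.3. *Proof of Theorem 1.1.*** By Condition M and Lemmas 4.1 and 4.5, (4.1) holds for all $F$ and $G$. Choose $\theta$ so that the conditional law of $P^*$ belongs to $\mathscr K$ and these countably many identities hold $m$-a.e.

Under this law put $T_tf(x)=\mathbb E[f(X_t)\mid X_0=x]$. These Markov operators preserve $m$ and are strongly continuous in $t$. Shrinking the intervals that define $F$ and $G$ gives
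$$T_{s+t}=T_sT_t,\qquad 0<s,t<\delta .$$
Hence $S_t=(T_{t/k})^k$ does not depend on $k$ for large $k$, and defines a strongly continuous Markov semigroup.

For $f\in\mathscr D$, the identity $S_tf-f=\int_0^tS_rLf\,dr$ holds for small $t$, and so for all $t$. By Condition 1 it extends to $\mathscr D(A)$. The stationary Markov process with marginal $m$ and semigroup $(S_t)$ lies in $E$ almost surely at each time. A progressive version of it, with control $v(X_t)$, is the required solution.

Now let $\mu$ be extreme. If $0\le m'\le Cm$ and $m'[Lf]=0$ for all $f\in\mathscr D$, then $m'\otimes v$ annihilates the range of $A$ and is at most $C\mu$. Therefore
$$m'\text{ is a multiple of }m.\tag{4.7}$$
If $g\ge0$ is bounded and invariant under $(S_t)$, it is also invariant under the adjoint semigroup. So (4.7) applies to $m'=gm$, and $g$ is constant. Thus the process is ergodic. □

## 5. Extreme points and optimal controls

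We use the following version of the classical capacity argument for double points.

LEMMA 5.1. *Let $X$ be a continuous process in $E$, let $O\subset E$ be open, and let $\Pi:E\to\mathbb R^5$ be continuous. Suppose that $\Pi(X)$ is an Itô process with locally bounded coefficients, whose covariance matrix $a$ satisfies $\|a-I\|\le\frac1{20}$ while $X\in O$. Then almost surely $X$ has no double point in $O$.*

PROOF. Let $R$ be the range of $\Pi(X)$ over a rational interval $[s,s']$. By Hölder continuity, $R$ can be covered by $O(\rho^{-2.1})$ balls of radius $\rho$. In particular it is Lebesgue null. By Krylov's estimate [Krylov (1980), Chapter 2], $\Pi(X_t)\notin R$ for almost every $t>s'$ with $X_t\in O$. Since $R$ is closed, this holds at a dense set of such rational times.

Start at one of these times, and stop on leaving $O$. We have $\operatorname{tr}a\ge4.75$ and $4.25\|a\|<4.5$. So after localization, $|\Pi(X)-y|^{-9/4}$ has drift bounded above, uniformly in $y$. The conditional probability of reaching one of the covering balls in bounded time is therefore $O(\rho^{9/4-2.1})$. Let $\rho\to0$. □

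THEOREM 5.1. *In Examples 1–3, every $\mu\in\mathscr G$ is the occupation measure of a stationary, time-homogeneous Markov solution. In Examples 1–4, every extreme point of $\mathscr G$ is the occupation measure of an ergodic one.*

PROOF. *Example 1.* A dominated solution lies in $E$ at almost every time. From such a time on, its coordinates are those of a mild solution, which is continuous in $E$.

Near each point there is a linear function $\Pi$ of finitely many coordinates as in Lemma 5.1. Countably many such neighborhoods cover $E$, so Condition L holds. Every state is diffusive.

*Example 2.* Let $f_R$ be smooth cutoffs increasing to $1$, with $\mathcal L^uf_R=O(1/R)$. The maximal inequality for $1-X_t[f_R]$ shows that a dominated solution loses no mass. Hence it is continuous in $E$ at positive times.

Next let $f_t(x)=(\rho^2-|x-x_t|^2)_+^3$, with $x_t$ piecewise linear. Ellipticity gives $(\partial_t+\mathcal L^u)f_t\ge-Cf_t$. The diffusion coefficient of $X_t[f_t]$ is at most $CX_t[f_t]$. So $X_t[f_t]$ stays positive once it is positive. Using countably many such functions, we see that almost surely $X_t$ has full support for all $t>0$.

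At a measure of full support, the five functionals $f\mapsto\operatorname{Cov}(f,\varphi_i)$ on $C_c^2$ are linearly independent. So some $\Pi(x)=(x[f_1],\dots,x[f_5])$ satisfies the hypothesis of Lemma 5.1 near that measure. Condition L follows, and $m$-a.e. state is diffusive.

*Example 3.* Every state is jumping. On an extended probability space, the flips of the sites with $c\le c_i\le C$ arise by thinning independent Poisson processes of rate $C$ with uniform marks [Ikeda and Watanabe (1989), Section II.7]. A point with mark below $c/C$ is always accepted.

So for every rational interval $I\subset[0,T]$, almost surely some site flips exactly once in $[0,T]$, and does so in $I$. Hence there are no loops.

*Example 4.* Let $\mu$ be extreme. If $m$ is a point mass, the constant process will do. Suppose it is not.

On the set of nondrifting states, $Lf=0$ for all $f\in\mathscr D$. So (4.7) applies to the restriction of $m$ to any Borel subset of that set. Since $m$ is not a point mass, the set is null. This is Condition M.

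The paths of solutions are equicontinuous, since each $f(X)$ is Lipschitz with constant $\|Lf\|_\infty$. If Condition L fails, there are therefore arbitrarily small balls in which some dominated solution has, with positive probability, a loop $(r,r')$ before some fixed time. Select such a loop measurably, and put
$$m'=\mathbb E\int_r^{r'}\delta_{X_t}\,dt ,$$
with the integral taken as zero when there is none. Then $0\ne m'\le Cm$, and $m'[Lf]=\mathbb E[f(X_{r'})-f(X_r)]=0$. By (4.7), $m$ is carried by arbitrarily small balls, a contradiction.

In each case Theorem 1.1 applies. □

COROLLARY 5.1. *In Examples 1–4, let $k:E\times U\to[0,\infty]$ be a continuous running cost. Suppose that $\{\mu\in\mathscr G:\mu[k]\le c\}$ is nonempty and compact for some finite $c$. Then the minimal stationary cost is attained by an ergodic, time-homogeneous Markov solution with a relaxed Markov control.*

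PROOF. The minimizers form a nonempty compact face of $\mathscr G$. By the Krein–Milman theorem, this face contains an extreme point of $\mathscr G$. Apply Theorem 5.1. □

For the filter, Section 3.1 of Bhatt and Borkar (1996) derives this compactness from either a coercive cost or a Lyapunov function. It also shows that no nonstationary control then has a smaller long-run cost.

## 6. Open problems

1. Decide whether Theorem 1.1 holds without Conditions L and M. We have neither a proof nor a counterexample. Diffusions driven by a single Brownian motion are the natural test case.
2. Find the analog for discounted occupation measures. There the initial law, and the law at a given time, may be singular with respect to the occupation measure.
3. The Markov property above holds at deterministic times. Determine when the solution can be chosen to be strong Markov.
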